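# Tower-type growth of multipliers in relaxation methods for problems with strictly convex costs and linear constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far dual coordinate ascent can carry the multipliers away from a dual solution when a separable convex function is minimized subject to linear constraints. For each $\ell$ we construct a matrix with $O(\ell)$ rows and columns, and entries $0,\pm1$, that has the following property. For every free-steering order prescribed in advance, the cyclic order included, there is a differentiable, strongly convex, separable cost for which exact line searches multiply the initial distance to the unique dual solution by at least a tower of $\ell$ twos. We also show that for each fixed matrix this factor is bounded over all separable convex costs and all orders, provided that the line searches do not overshoot. Thus the best cost-independent bound is finite, but no elementary function of the size of the matrix majorizes it. An analogous result holds for local search in separable convex integer programming.

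**Key words.** Convex programming, relaxation methods, dual coordinate ascent, Bregman's method, separable costs, non-elementary lower bounds.

## 1 Introduction

This paper concerns the multipliers generated by relaxation methods for the problem

$$\text{minimize}\quad f(x)=\sum_{j=1}^n f_j(x_j),\tag{1.1a}$$
$$\text{subject to}\quad Ax=b,\tag{1.1b}$$

where the $f_j$ are closed proper convex functions on $\mathbb R$ and $A$ is an $m\times n$ matrix. (Inequality constraints are admitted in §2.)

A relaxation method increases the dual functional by changing one multiplier at a time. The methods of Hildreth [Hil57] and Bregman [Bre67], iterative scaling and network relaxation [BHT87] are of this kind. Kiwiel [Kiw97] proved that, for a wide class of strictly convex costs, the primal iterates converge in every *free-steering* order, that is, whenever each multiplier is selected infinitely often. His analysis needs no bound on the multipliers, and yields one only under Slater's condition.

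Efficiency estimates do need such bounds. The rate in [Pey26, Thm 3.1], for instance, is proportional to the square of a bound on the multipliers. The estimates in [BeT13] use the radius of a level set, which for a fixed $A$ may be arbitrarily large in comparison with the initial distance to the solution. This raises a basic question. By what factor can relaxation increase the distance to a dual solution, if only $A$ is known?

Three groups of results suggest a moderate answer. First, for network problems the distance in the maximum norm does not increase at all; see [BHT87], [BeT89, §5.5] and, for related nonexpansive iterations, [Pey26]. Second, curvature makes the iterates well behaved. The multipliers converge in almost cyclic orders under the second-order assumptions of [LuT92]. Orthogonal projections onto finitely many affine subspaces, applied in any order, have bounded orbits [Mes96, BaT25], and for linear subspaces of $\mathbb R^n$ the orbits have finite length [GuT19]. Third, the known cost-independent constants of separable optimization, such as the norms of scaled projections [Ste89, Tod90] and proximity bounds [HoS90], are controlled by subdeterminants. For matrices with entries $0,\pm1$ they are at most $2^{O(n\log n)}$.

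We show that the answer is non-elementary. Let $\operatorname{tow}(1)=2$ and $\operatorname{tow}(\ell+1)=2^{\operatorname{tow}(\ell)}$. Our main result, Theorem 4.3, gives a matrix with entries $0,\pm1$ and $O(\ell)$ rows and columns on which Bregman's method can increase the distance by the factor $\operatorname{tow}(\ell)$. The costs are differentiable and strongly convex, the line searches are exact, and the dual solution is unique. Moreover, no order fixed in advance avoids this behavior. For every free-steering order there is such a cost, a single cost serves all almost cyclic orders with a given cycle length, and random orders are covered with arbitrarily high probability.

The construction uses a convex function to store the binary digits of a number. With a bounded number of extra variables and directions, $O(M)$ values of one coefficient of a search direction can then imitate more than $2^M$ values. This step is iterated. In its repeated amplification of a ratio the argument resembles the lower bound for Petri nets in [CLL21], although here every step must decrease one convex function.

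As a complement, Theorem 5.11 shows that the factor is finite for every real matrix when the line searches do not overshoot. Hence the tower measures a finite invariant of $A$. Separability matters here, since for general smooth convex functions even two-dimensional coordinate descent can produce divergent iterates [BoP22].

Section 2 defines the method and the amplification factor. In §3 we construct long descent paths, and in §4 we force the method to follow them in a prescribed order. Finiteness is proved in §5. Section 6 treats integer local search and states the limits of the results. Two technical lemmas are proved in the Appendix.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual norms, $e^i$ for the coordinate vectors, $f_j^*$ for the conjugate of $f_j$, and $1{:}m$ for $1,\dots,m$. A vector $g$ *conforms* to $d$ if $g_jd_j>0$ whenever $g_j\ne0$. The *elementary vectors* of a subspace $L$ are its nonzero vectors of minimal support. There are finitely many up to scaling, and each $d\in L$ is a sum of at most $\dim L$ elementary vectors that conform to $d$ [Roc84, Ch. 10].

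## 2 The algorithm and descent paths

The dual problem is to maximize

$$q(p)=-\sum_{j=1}^n f_j^*\bigl(-(A^Tp)_j\bigr)-\langle p,b\rangle\tag{2.1}$$

over $P=\mathbb R^m$. If (1.1b) is replaced by $Ax\le b$, then $P=\mathbb R^m_+$.

**Algorithm 2.1.**

*Step 0 (Initiation).* Choose $p^1\in P$ with $q(p^1)>-\infty$, and set $k=1$.

*Step 1 (Coordinate selection).* Pick $i_k\in\{1{:}m\}$.

*Step 2 (Line search).* Find $p^{k+1}=p^k+t_ke^{i_k}\in P$ such that either $t_k=0$ or $q$ is strictly increasing on the segment from $p^k$ to $p^{k+1}$. Increase $k$ by 1 and return to Step 1.

Step 2 is what we mean by a line search that does not overshoot. It is *exact* if $p^{k+1}$ maximizes $q$ on $P\cap(p^k+\mathbb Re^{i_k})$. Algorithm 2.1 covers [Kiw97, Algorithm 2.10] without overrelaxation, provided that a step which reaches the maximizers on its line stops at the nearest one. For differentiable strongly convex costs, exact searches give Bregman's method.

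**Definition 2.2.** The *amplification factor* $\gamma(A)$ is the supremum of $|p^k-p^*|/|p^1-p^*|$ over all costs (1.1a), all $b$, both choices of $P$, all runs of Algorithm 2.1, all $k$, and all dual solutions $p^*\ne p^1$.

**Definition 2.3.** Cut $\{i_k\}$ into consecutive *rounds*, each ending as soon as it contains every index. The order *meets the deadlines* $T_1<T_2<\cdots$ if its $r$th round ends by iteration $T_r$ for every $r$.

Every free-steering order meets some deadlines. All orders that select each index in every $L$ consecutive iterations meet the deadlines $T_r=rL$.

**Definition 2.4.** Let $\Phi(u)=\sum_j\phi_j(u_j)$, with closed proper convex terms $\phi_j$, and let $W$ be a finite set of vectors. A *$W$-descent path* of $\Phi$ is a polygonal path $u^0,\dots,u^N$ such that $u^{k+1}=u^k+t_kw^k$, where $t_k>0$ and $w^k\in W$, and $\Phi$ is finite and strictly decreasing along each step. Its *duration* is $\sum_kt_k$.

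Call a convex function on $\mathbb R$ *centered* if it has a minimizer in $[-1,1]$. The following standard proximity argument will locate the dual solution.

**Lemma 2.5.** *Let $B$ be an $n\times m$ matrix with entries $0,\pm1$ whose rows include those of the identity matrix. Let the $\phi_j$ be finite, strongly convex and centered. Then the minimizer $p^*$ of $\Phi(Bp)$ satisfies $|p^*|_\infty\le m^{1+m/2}$.*

**Proof.** Write $u^*=Bp^*=\sum_it_ig^i$ with $t_i>0$ and at most $m$ conforming elementary vectors $g^i$ of the range of $B$. Scale each $g^i$ so that its entries are, up to sign, $m\times m$ minors of $B$ or zero. They are integers of modulus at most $m^{m/2}$. If $t_i>1$, then $|u_j^*|>1$ whenever $g_j^i\ne0$, so a small step along $-g^i$ decreases $\Phi$. Hence $t_i\le1$ for all $i$. Finally, $p^*$ is a subvector of $u^*$. ∎

## 3 Long descent paths

In this section the coordinates of $u$ are numbered from 0, and $u_0$ is called the *account*. All directions and step sizes are rational. A *polyhedral* function is a separable function whose terms are finite, convex and piecewise linear, with finitely many breakpoints, all rational. For such a function, a descent path starting at 0 can be subdivided so that every term is affine on every step.

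**Definition 3.1.** A finite set $W'\subset\mathbb R^{1+n}\times\mathbb R^g$ *simulates* a finite set $W\subset\mathbb R^{1+n}$ if the following holds. For all $w\in W$ and $x\in\mathbb R^{1+n}$ with $x_0>0$ and $\langle x,w\rangle<0$, there are a polyhedral $\Psi$ on $\mathbb R^g$ and a $W'$-descent path of $\langle x,u\rangle+\Psi(y)$ from $(0,0)$ to $(w,0)$, along which $u_j$ stays between $0$ and $w_j$ for $j=1{:}n$.

Here $\Psi$ may depend on $w$ and $x$. The first lemma stores any finite number of these functions in a single convex function, within an arbitrarily small region. With $\mathbf 1=(1,\dots,1)\in\mathbb R^g$, put

$$\widehat W=\{(w,y,-y,0):(w,y)\in W'\}\cup\{(0,\mathbf 1,\mathbf 1,-1)\}.\tag{3.1}$$

**Lemma 3.2.** *Suppose that $W'$ simulates $W$. Let $\Phi$ be polyhedral, with $\phi_0$ linear and increasing. Let $\mathcal P$ be a $W$-descent path of $\Phi$ starting at $0$, and let $\epsilon>0$. Then there are a polyhedral $\widehat\Psi$ on $\mathbb R^{2g+1}$ and a $\widehat W$-descent path of $\Phi(u)+\widehat\Psi(y,r,z)$ that starts at $0$ and stays within $\epsilon$ of $\mathcal P\times\{0\}$ in the maximum norm. Its $u$-component visits the vertices of $\mathcal P$ in order and ends at the last one.*

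**Proof.** Subdivide $\mathcal P$ so that all terms are affine on each of its steps $t_kw^k$, $k=0{:}N-1$. Let $x^k$ be the vector of their slopes on step $k$, with $x_j^k=0$ if $j\ge1$ and $w_j^k=0$. Fix a rational $\delta>0$ with $2N\delta\le\epsilon$.

Take the function $\Psi$ and the path that Definition 3.1 provides for $(w^k,x^k)$. For an integer $L$, shrink the path by the factor $\lambda=t_k/L$, put $\Psi^k=\lambda\Psi(\cdot/\lambda)$, and concatenate $L$ translates of the shrunken path. This gives a $W'$-descent path of $\Phi+\Psi^k$ from $(u^k,0)$ to $(u^{k+1},0)$. For large $L$ it stays within $\delta$ of $[u^k,u^{k+1}]\times\{0\}$.

Let $D/2$ exceed the moduli of the slopes of all terms $\psi_i^k$ of all the $\Psi^k$. On the interval $|t-2k\delta|\le\delta$, give the terms of $\widehat\Psi$ in $y_i$ and $r_i$ the respective slopes

$$kD+(\psi_i^k)'(t-2k\delta)\qquad\text{and}\qquad kD.$$

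Extend these terms affinely beyond the first and last intervals. They are convex by the choice of $D$. Give the term in $z$ the constant slope $2gND+1$.

At the points $y=2k\delta\mathbf 1+\tilde y$, $r=2k\delta\mathbf 1-\tilde y$ with $|\tilde y|_\infty\le\delta$ and $z$ fixed, $\widehat\Psi$ equals $\Psi^k(\tilde y)$ plus a constant. So the $k$th path above can be run around $y=r=2k\delta\mathbf 1$, using the first set in (3.1). Between consecutive paths insert the step $2\delta(0,\mathbf 1,\mathbf 1,-1)$. This is a descent step by the choice of the slope in $z$. All new coordinates stay within $2N\delta$ of $0$. ∎

The next lemma supplies the exponential gain. Let

$$G_M=\{i/M: i\in\mathbb Z,\ |i|\le2M\}.$$

**Lemma 3.3.** *Let $M\ge2$ be an integer, $M'=M2^{M-1}$, and let $V\subset\mathbb Z^n$ be finite. Put*
$$V'=\{(v,0,-1):v\in V\}\cup\{(0,1,1),(0,-2,-1),(0,-1,0)\}\subset\mathbb Z^{n+2}.$$
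*Then $G_M\times V'$ simulates $G_{M'}\times V$.*

**Proof.** Let $w=(\rho,v)\in G_{M'}\times V$. By scaling we may assume that $x_0=1$. Write $\langle x,w\rangle=-4\eta$, where $\eta>0$. For $i=1{:}M$, let $\theta_i$ be the fractional part of $2^{M-i}M\rho$. Then

$$\theta_1=0,\qquad 2\theta_{i+1}-\theta_i\in\{0,1\}.\tag{3.2}$$

The sequences $a_i=(i+\theta_i)/M$ and $b_i=(i-M-\theta_i)/M$ are increasing. Let $J_1,\dots,J_M$ be consecutive intervals, starting at 0, of lengths $l_i=2^{i-M}$. Define $\Psi(y)=\psi_1(y_1)+\psi_2(y_2)$ by

$$\psi_1'=a_i+2\eta,\qquad\psi_2'=b_i-3\eta\qquad\text{on }J_i,$$

with affine extensions. Perform the following steps in the order listed.

| Steps | Direction | Size | Intervals crossed | Slope |
|---|---|---|---|---|
| $i=1{:}M$ | $(-a_i-b_i,\,0,\,1,\,1)$ | $l_i$ | $J_i$ by $y_1$ and $y_2$ | $-\eta$ |
| once | $(\rho+b_M,\,v,\,0,\,-1)$ | $l_M=1$ | $J_M$ by $y_2$ | $-\eta$ |
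| $i=M-1,\dots,1$ | $(2a_{i+1}+b_i,\,0,\,-2,\,-1)$ | $l_i$ | $J_{i+1}$ by $y_1$, $J_i$ by $y_2$ | $-\eta$ |
| once | $(a_1,\,0,\,-1,\,0)$ | $l_1$ | $J_1$ by $y_1$ | $-2\eta$ |

The last column is the derivative of $\langle x,u\rangle+\Psi(y)$ in the given direction. So this is a descent path, and $y$ returns to 0. In the total change of the account, each product $a_il_i$ and $b_il_i$ occurs once with each sign. Hence this change is $\rho$, and the path ends at $(w,0)$.

The first components of the four kinds of directions, multiplied by $M$, are

$$M-2i,\qquad\lfloor M\rho\rfloor,\qquad 3i+2-M+(2\theta_{i+1}-\theta_i),\qquad1.$$

By (3.2) these are integers in $[-2M,2M]$. Thus all directions belong to $G_M\times V'$. ∎

**Lemma 3.4.** *Every $W\subset\{-4,\dots,4\}^{1+n}$ is simulated by a set $W'\subset\{0,\pm1\}^{1+n+3}$ with $|W'|\le4|W|$.*

**Proof.** Write each $w\in W$ as $w^1+\dots+w^4$, with conforming vectors $w^i$ whose entries are $0,\pm1$. Use the directions $(w^i,e^i-e^{i-1})$, $i=1{:}4$, where $e^0=e^4=0\in\mathbb R^3$. Let $\Psi$ be linear, with slope $\frac i4\langle x,w\rangle-\langle x,w^1+\dots+w^i\rangle$ in $y_i$. Each of the four unit steps then has slope $\langle x,w\rangle/4<0$. ∎

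Let $M_0=2$ and $M_{\ell+1}=M_\ell2^{M_\ell-1}$. Then $M_\ell\ge\operatorname{tow}(\ell+1)$.

**Lemma 3.5.** *For each $\ell\ge1$ there are a set $W\subset\{0,\pm1\}^{n_0}$ with $n_0+|W|=O(\ell)$, a polyhedral $\Phi$ with centered terms, and a $W$-descent path of $\Phi$ such that:*

(a) *the path starts at $0$, ends in $[-1,1]^{n_0}$, and has duration at least $M_\ell/2$;*

(b) *all steps have the same size $\delta$, and each ends at the unique minimizer of $\Phi$ on its line.*

**Proof.** Start in the plane with $\Phi(u)=u_0+|u_1|/(2M_\ell)$ and the direction set $G_{M_\ell}\times\{-1,1\}$. Take a step along $(-1/M_\ell,1)$ and then a step along $(0,-1)$, both of size $M_\ell/4$. This is a descent path on which $|u_0|\le1/4$, while $u_1$ goes to $M_\ell/4$ and back to 0.

Apply Lemmas 3.3 and 3.2 a total of $\ell$ times. Each application replaces a direction set $G_{M_i}\times V$ by a set $G_{M_{i-1}}\times\widehat V$, with five more coordinates and $|\widehat V|=|V|+4$. We arrive at directions whose first components lie in $G_2$ and whose other components are integers in $[-2,2]$. Replace the coordinate $u_0$ by $2u_0$, and apply Lemmas 3.4 and 3.2 once.

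There are now $O(\ell)$ coordinates and $O(\ell)$ directions, all with entries $0,\pm1$. If the tolerances $\epsilon$ are small enough, every coordinate except $u_1$ stays in $[-1,1]$. The coordinate $u_1$ still goes to $M_\ell/4$ and back, which gives (a). Adding a large multiple of $\max\{|t|-1,0\}$ to each $\phi_j$ with $j\ne1$ makes all terms centered and does not affect the path.

Since the step sizes are rational, we may subdivide the path into steps of a common size $\delta\le1$. Choose $\eta>0$ so that all slopes along the path are at most $-2\eta$. Add one more coordinate, with the term $\eta t+R\operatorname{dist}(t,[0,\delta])$. Replace each step $\delta w$ by the two steps $\delta(w,1)$ and $\delta(0,-1)$. For large $R$ the new term is centered and (b) holds. ∎

## 4 Growth of the multipliers in a prescribed order

Take $W$, $\Phi$ and the path from Lemma 3.5. Let $B_0$ be the matrix whose $m_0$ columns are the elements of $W$, and put $F_0(y)=\Phi(B_0y)$. The path corresponds to points

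$$\bar y^0=0,\qquad\bar y^s=\bar y^{s-1}+\delta e^{j_s},\quad s=1{:}N,\qquad|\bar y^N|_1\ge M_\ell/2.\tag{4.1}$$

Each $\bar y^s$ is the unique minimizer of $F_0$ on the line $\bar y^{s-1}+\mathbb Re^{j_s}$. Choose $\sigma>0$ so that the slope of $F_0$ along each step is at most $-\sigma$.

We shall impose the sequence $j_1,\dots,j_N$ on another order by means of a slow clock, which unlocks one coordinate at a time. Consider the $m=2m_0+2$ variables

$$p=(y,z,c,c')\in\mathbb R^{m_0}\times\mathbb R^{m_0}\times\mathbb R\times\mathbb R.$$

Put $\lambda=1/(5N+5)$ and $c_s=5s\lambda$, so that $c_{N+1}=1$. Let

$$I_s=(c_s-2\lambda,c_s+2\lambda),\qquad O_i=\bigcup_{s:\,j_s=i}I_s,\qquad a_i(c)=\operatorname{dist}(c,\mathbb R\setminus O_i).$$

Given $1=v_0\ge v_1\ge\dots\ge v_N>0$, let $h$ be a convex function with slope $-v_0$ on $(-\infty,c_1]$, slope $-v_s$ on $[c_s,c_{s+1}]$ for $s=1{:}N$, and slope 1 on $[1,\infty)$.

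The *ideal process* starts at $p=0$ and relaxes the variables as follows.

1. Relaxing $z_i$ sets $z_i=y_i$, and relaxing $c'$ sets $c'=c$.
2. Relaxing $c$ minimizes $\frac12(c-c')^2+h(c)$.
3. Relaxing $y_i$ minimizes $F_0(y)+(y_i-z_i)^2$ subject to $|y_i-z_i|\le a_i(c)$.

**Lemma 4.1.** *For any deadlines there are $v_1,\dots,v_N$ and $T$ such that, in every order meeting the deadlines, the ideal process has $y=\bar y^N$ after $T$ iterations.*

**Proof.** Put $Q=\lceil\delta/\min\{\lambda,\sigma/2\}\rceil$, and define successively

$$R_s=2\lceil1/v_{s-1}\rceil+2Q,\qquad v_s=\min\{v_{s-1},\lambda/T_{R_s}\},\qquad s=1{:}N.$$

Let $T=T_{R_N}$.

Rule 2 gives $c-c'\in-\partial h(c)$. Its result is nondecreasing in $c'$ and lies in $[c',1]$ when $c'\le1$. Hence $0\le c'\le c\le1$ throughout, and both variables are nondecreasing.

As long as $c<c_s$, every two rounds increase $c'$ by at least $v_{s-1}$. So $c\ge c_s$ after $R_s-2Q$ rounds. On the other hand, an update of $c$ that ends beyond $c_s$ increases $c$ by at most $v_s$. So $c\le c_s+\lambda$ up to iteration $T_{R_s}$. Consequently, within the first $T$ iterations, $c$ stays in $[c_s,c_s+\lambda]$ for $2Q$ complete rounds.

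Suppose that $y=z=\bar y^{s-1}$ when $c$ enters $I_s$, and let $i=j_s$. While $c\in I_s$, the other components of $y$ and $z$ do not change. Measure $y_i$ and $z_i$ from $\bar y_i^{s-1}$. Rule 3 gives

$$\min\{\delta,\ z_i+a_i(c),\ z_i+\sigma/2\}\le y_i\le\delta.$$

Thus $0\le z_i\le y_i\le\delta$ is preserved and $z_i$ is nondecreasing. During the $2Q$ rounds just found we have $a_i(c)\ge\lambda$, so these rounds bring $z_i$ and $y_i$ to $\delta$. Then $y=z=\bar y^s$, and this persists until $c$ enters the next interval. The assertion follows by induction on $s$. ∎

Let $\chi_i$ be the $C^1$ piecewise quadratic function with $\chi_i(0)=\chi_i'(0)=0$ whose second derivative is 0 on $O_i$ and 1 elsewhere. For $S,S'>0$ define

$$\begin{aligned}F(p)=F_0(y)&+\sum_{i=1}^{m_0}\Bigl\{(y_i-z_i)^2+S\chi_i(c+y_i-z_i)+S\chi_i(c-y_i+z_i)\Bigr\}\\&+\tfrac12S'(c-c')^2+S'h(c).\end{aligned}\tag{4.2}$$

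Add to (4.2) one zero term in each of the $m$ variables. Then $F(p)=\sum_{j=1}^n\varphi_j((Bp)_j)$, where $n=O(\ell)$ and each $\varphi_j$ is finite, convex, piecewise quadratic and centered. The matrix $B$ is as in Lemma 2.5, and it depends only on $\ell$. For $\kappa>0$ put

$$\varphi_j^\kappa(t)=\min_s\{\varphi_j(s)+(s-t)^2/\kappa\}+\kappa t^2,\qquad F^\kappa(p)=\sum_{j=1}^n\varphi_j^\kappa((Bp)_j).\tag{4.3}$$

Each $\varphi_j^\kappa$ is centered, strongly convex and piecewise quadratic, and has a Lipschitz continuous derivative.

**Lemma 4.2.** *Fix deadlines, and take $h$ and $T$ from Lemma 4.1. There are $S,S',\kappa>0$ such that, in every order meeting the deadlines, exact coordinate minimization of $F^\kappa$ from $p^1=0$ gives $|p^{T+1}|_1\ge M_\ell/4$.*

**Proof.** Only finitely many sequences $i_1,\dots,i_T$ are involved. For each of them we show that the first $T$ updates converge to those of the ideal process when first $\kappa\to0$, then $S'\to\infty$, and then $S\to\infty$. Each limit is justified by induction on the iteration number. We use the following fact: if finite convex functions on $\mathbb R$ converge pointwise to a finite function with a unique minimizer, then their minimizers converge to it.

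As $\kappa\to0$, $F^\kappa\to F$ locally uniformly, and $F$ is strongly convex in each single variable. Hence the iterates converge to those for $F$.

For $F$, rule 1 holds exactly, because the $i$th expression in braces is an even, strongly convex function of $y_i-z_i$. Dividing $F$ by $S'$ shows that the update of $c$ tends to rule 2 as $S'\to\infty$. In the resulting process the values of $c$ do not depend on $S$.

In that process an update of $y_i$ minimizes $g_S(d)+S\Gamma(d)$ over $d=y_i-z_i$, where

$$\Gamma(d)=\chi_i(c+d)+\chi_i(c-d)-2\chi_i(c)\ge0,$$

and $g_S(d)$ is $F_0(y)+d^2$ with the other variables at their current values. The function $\Gamma$ vanishes exactly when $|d|\le a_i(c)$. By the induction hypothesis, $g_S$ converges locally uniformly to the objective of rule 3. Since $F_0$ is bounded below, comparison with $d=0$ shows that the minimizers $d_S$ and the numbers $S\Gamma(d_S)$ are bounded. Every limit point of $d_S$ is therefore feasible for rule 3. It is optimal by comparison with any feasible $d$, and the optimum is unique.

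The conclusion now follows from Lemma 4.1 and (4.1). ∎

We can now prove the main result.

**Theorem 4.3.** *For each $\ell\ge1$ there is a matrix $A\in\{0,\pm1\}^{m\times n}$ of full row rank, with $m+n=O(\ell)$, that has the following property. For any deadlines there is a cost $f(x)=\sum_jf_j(x_j)$ such that:*

(a) *Each $f_j$ is finite, piecewise quadratic and strongly convex, with a Lipschitz continuous derivative. Problem (1.1) with $b=0$ has a unique dual solution $p^*$, and $p^*\ne0$.*

(b) *In every order meeting the deadlines, Algorithm 2.1 with exact line searches and $p^1=0$ satisfies*
$$\sup_k|p^k-p^*|\ge\operatorname{tow}(\ell)\,|p^1-p^*|.\tag{4.4}$$

*In particular, no elementary function of $m+n$ bounds $\gamma(A)$ on the matrices with entries $0,\pm1$.*

**Proof.** Put $A=-B^T$ and $f_j=(\varphi_j^\kappa)^*$, with the parameters of Lemma 4.2. Conjugation preserves the class of functions described in (a). By (2.1), $q=-F^\kappa$, which is strongly concave. The method moves away from 0, so $p^*\ne0$. Lemmas 2.5 and 4.2 give

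$$\frac{|p^{T+1}-p^*|}{|p^1-p^*|}\ge\frac{M_\ell}{4m^{2+m/2}}-1.$$

Since $m=O(\ell)$ and $M_\ell\ge2^{\operatorname{tow}(\ell)}$, the right side exceeds $\operatorname{tow}(\ell)$ for all $\ell\ge\ell_0$, say. For smaller $\ell$, use the example for $\ell_0$. ∎

**Remark 4.4.** Consider a random order that is almost surely free-steering and whose law does not depend on the cost, such as independent uniform sampling or random reshuffling. Choose $T_r$ so that round $r$ ends later than $T_r$ with probability at most $2^{-r}\epsilon$. Theorem 4.3 then gives a cost for which (4.4) holds with probability at least $1-\epsilon$.

## 5 Finiteness of the amplification factor

We now show that a fixed matrix cannot produce unlimited amplification. We shall certify the descent between two points by a bounded number of linear inequalities between slopes, and prove that any chain of such certificates can be replaced by one. The proof is divided into several lemmas.

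Fix a countable subfield $\mathbb F$ of $\mathbb R$. Fix finite symmetric sets $Q_1\subset Q_2\subset\cdots$ with $1\in Q_1$ and union $\mathbb F\setminus\{0\}$. All subspaces below are spanned by vectors over $\mathbb F$.

A *system* on $\mathbb R^n$ is a map $x(u)=(x_1(u_1),\dots,x_n(u_n))$ with nondecreasing $x_j:\mathbb R\to\mathbb R$. For nondecreasing $h_1,\dots,h_n:\mathbb R\to\mathbb R$, let

$$\Delta_h(u,v)=\sum_j\int_{u_j}^{v_j}h_j(x_j(t))\,dt.$$

A *bundle* is a finite formal sum $\mu=\sum_aw_a[j_a,s_a]$, with real *weights* $w_a$, coordinates $j_a$ and real *prices* $s_a$. We put $\mu(h)=\sum_aw_ah_{j_a}(s_a)$. The *cost* of $\mu$ is $\sum_aw_as_a$, its *mass* is $\sum_a|w_a|$, and its *displacement* is $\pi\mu=\sum_aw_ae^{j_a}$. A *$K$-trade* is a bundle of nonpositive cost with at most $K$ terms and all weights in $Q_K$.

**Definition 5.1.** The pair $(u,v)$ is a *$K$-link with error $\tau$* if there is a *certificate*

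$$\mu=\sum_{i=1}^Kt_i\beta_i+\varrho,\qquad\Delta_h(u,v)\le\mu(h)\quad\text{for all }h,\tag{5.1}$$

where $t_i\ge0$, the $\beta_i$ are $K$-trades, and the *remainder* $\varrho$ has at most $K$ terms and mass at most $K\tau$.

Constant functions $h_j$ show that $\pi\mu=v-u$. When two links are concatenated, their certificates, their *classes* $K$ and their errors add. A bounded factor in the error can be absorbed in the class. Below, $C$ and the word "bounded" refer to constants that may depend on $n$, on the class and on the parameters being fixed, but never on the system or the number of links.

A bundle is *conformal* for $(u,v)$ if each of its terms $w[j,s]$ has $w(v_j-u_j)>0$ and $s$ between $x_j(u_j)$ and $x_j(v_j)$. A conformal bundle has mass $|\pi\mu|_1$ and cost at least $\langle\pi\mu,x(u)\rangle$. The conformal bundle

$$\sum_j(v_j-u_j)[j,x_j(v_j)]\tag{5.2}$$

always majorizes $\Delta_h(u,v)$. The next two lemmas are proved in the Appendix.

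**Lemma 5.2.** *Fix $K$ and a subspace $E$. A $K$-link with error $\tau$ and $\operatorname{dist}_1(v-u,E)\le\tau$ has a certificate of bounded class and error $\tau$ in which the trades and the remainder are conformal and every trade has its displacement in $E$.*

**Lemma 5.3.** *Fix $K$ and $C\ge1$. Suppose that (5.1) holds with $K$-trades and a conformal remainder of displacement $r$ and unrestricted mass. Let $\rho>0$ and $|x(v)|_\infty\le\rho$. If*
$$|r|_1\le C(\tau+D),\qquad\langle r,x(v)\rangle/\rho\le C\tau-D/C$$
*for some $\tau,D\ge0$, then $(u,v)$ is a link of bounded class with error $\tau$.*

**Definition 5.4.** A *$K$-chain* is a sequence of *nodes* $u^0,\dots,u^N$ with labels $\tau_0\le\dots\le\tau_N$, such that each $(u^{k-1},u^k)$ is a $K$-link with error $\tau_k-\tau_{k-1}$. It is *over $E$* if $\operatorname{dist}_1(u^k-u^{k-1},E)\le\tau_k-\tau_{k-1}$ for all $k$. The chains of a family *collapse* if, for each $K$, the ends of its $K$-chains form links of bounded class with error $\tau=\tau_N-\tau_0$.

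We write $x^k=x(u^k)$. Subsequences keep their labels, and the error of a link between two nodes is the difference of their labels unless stated otherwise. The next lemma is the state elimination argument of automata theory [McY60].

**Lemma 5.5.** *Color the nodes of a $K_0$-chain with colors $1{:}c$. Suppose that, for $i=1{:}c$, the ends of every subsequence of color $i$ that is a $K_{i-1}$-chain form a $K_i'$-link, and let $K_i=2K_{i-1}+K_i'$. Then any two nodes, taken in order, form a $K_c$-link.*

**Proof.** By induction on $i$, two nodes form a $K_i$-link if all nodes between them have colors at most $i$. Indeed, the intermediate nodes of color $i$ form a $K_{i-1}$-chain, which is joined to the two given nodes by $K_{i-1}$-links. ∎

We prove that all chains collapse by induction on the number $\nu$ of nonconstant components of the system, and then on $\dim E$. Chains over $\{0\}$ collapse by (5.2). In Lemmas 5.6–5.9, $E\ne\{0\}$ is fixed, $\Pi$ is the orthogonal projection onto $E$, systems have at most $\nu$ nonconstant components, and we assume:

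- **(H1)** In every dimension, chains of systems with fewer than $\nu$ nonconstant components collapse.
- **(H2)** Chains over any proper subspace of $E$ collapse.

**Lemma 5.6.** *If $x_j$ is nonconstant, the ends of any $K$-chain, in any fixed dimension, form a link of bounded class with error $\tau+\sum_k|u_j^k-u_j^{k-1}|$.*

**Proof.** Take conformal certificates. In the $k$th one, the trades that involve coordinate $j$ contribute mass at most $C|u_j^k-u_j^{k-1}|$. Move them to the remainder and put $h_j=0$. This gives a chain for the system with coordinate $j$ deleted, to which (H1) applies. Restore coordinate $j$ by its term in (5.2). ∎

For $\alpha>0$, let $\Omega=\{\xi:|\xi|_\infty\le1,\ |\Pi\xi|\ge\alpha\}$.

**Lemma 5.7.** *For each $K$ there is $\epsilon>0$ such that the ends of a $K$-chain over $E$ form a link of bounded class whenever all $x^k$ lie in $\Omega$ and each component of $x^k$ oscillates by at most $\epsilon$.*

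**Proof.** By compactness it suffices to fix $\xi\in\Omega$ and treat chains with $|x^k-\xi|_\infty\le\epsilon$, with constants depending on $\xi$.

Apply Lemma 5.2 to each link. The displacements of the trades lie in a finite set $Z\subset E$ that is independent of the chain. The span $E'$ of $Z\cap\xi^\perp$ is a proper subspace of $E$. Every trade satisfies $\langle\pi\beta,\xi\rangle\le\epsilon|\pi\beta|_1$. For small $\epsilon$, therefore, either $\pi\beta\in E'$ or $\langle\pi\beta,\xi\rangle\le-1/C$. Let $D$ be the sum of the coefficients of all trades of the second kind. Then

$$\langle u^N-u^0,\xi\rangle\le C\tau-D/C.$$

If the errors are increased to a total of $C(\tau+D)$, the chain is over $E'$. By (H2) and Lemma 5.2, its ends have a certificate whose trades have displacements in $E'$ and whose conformal remainder has a displacement $r$ with $|r|_1\le C(\tau+D)$. Since $E'\subset\xi^\perp$,

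$$\langle r,x^N\rangle\le C\tau-D/C+\epsilon C(\tau+D).$$

The constants do not depend on $\epsilon$. For small $\epsilon$, Lemma 5.3 applies. ∎

**Lemma 5.8.** *Chains over $E$ with all $x^k\in\Omega$ collapse.*

**Proof.** Let $(A_J)$ be the assertion of Lemma 5.7 with the oscillation restricted only for the components in $J$. It suffices to derive $(A_{J\setminus\{j\}})$ from $(A_J)$. We take $j=1$ and may assume that $x_1$ is nonconstant. We shall invoke $(A_J)$ for finitely many classes, and we require the components in $J\setminus\{1\}$ to meet all the corresponding tolerances.

*Coarse cells.* Let $\epsilon$ be the tolerance of $(A_J)$ for the given class. Call the intervals $[i\epsilon,(i+1)\epsilon)$ coarse cells, and let $c$ of them meet $[-1,1]$. A node lies in the cell containing its value $x_1^k$. Keep only the first and last node of each maximal run of nodes in one coarse cell. By $(A_J)$ we obtain a chain of bounded class $K_1$. Each of its interior nodes has a neighbor in a different coarse cell, and each certificate has at most $L=K_1^2+K_1$ prices.

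*Fine cells.* Put $M=2c(3L+2)+2$. Subdivide the coarse cells into fine cells $[s,s+\delta)$, $s\in\delta\mathbb Z$. By $(A_J)$ and Lemma 5.5 with $2M$ colors, we can choose $\delta$ so that the ends of any stretch of the chain meeting at most $2M$ fine cells form a link of bounded class. Cut the chain into consecutive runs that each meet exactly $M$ fine cells, followed possibly by one that meets fewer.

Consider a run meeting $M$ fine cells. It has $3L+2$ interior nodes in distinct fine cells of one coarse cell, which either all have a neighbor in a lower coarse cell or all have a neighbor in a higher one. In the first case take the highest of these nodes, and in the second case the lowest. Call its link with that neighbor the *covering link*. The ends of this link lie on opposite sides of the other $3L+1$ fine cells.

Each price lies in $[s-\delta,s+2\delta)$ for three values $s\in\delta\mathbb Z$. So among these fine cells there is one, $I=[s,s+\delta)$, for which the certificate $\mu$ of the covering link has no price in $[s-\delta,s+2\delta)$. *Mark* the chosen node $u$ in $I$. The interval $U=x_1^{-1}(I)$ lies between the first coordinates of the ends of the covering link. Put $\zeta=u_1-\inf U$, which is at most the length of $U$.

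If the covering link increases the first coordinate, let $\tilde h_1=h_1(s+2\delta)$ on $[s,s+2\delta)$. Otherwise let $\tilde h_1=h_1(s-\delta)$ on $[s-\delta,s+\delta)$. Elsewhere let $\tilde h=h$. Then $\mu(\tilde h)=\mu(h)$. Applying (5.1) to $\tilde h$ shows that the covering link satisfies

$$\Delta_h\le(\mu+\zeta\omega)(h),\qquad\omega=[1,s']-[1,s'+\delta],\tag{5.3}$$

with $s'=s+\delta$ or $s'=s-\delta$, respectively. The bundle $\omega$ has cost $-\delta$.

*Rounding.* For each $\sigma\in\delta\mathbb Z$ with $|\sigma|\le1+\delta$, add a coordinate $j_\sigma$ whose component is the constant $\sigma$. Set the new coordinates of all nodes to 0. For a marked node put

$$\hat u=u-\zeta e^1+\zeta e^{j_\sigma},$$

where $\sigma=s$ if its covering link comes after it, and $\sigma=s+\delta$ otherwise. Then $\Delta_h(u,\hat u)$ and $\Delta_h(\hat u,u)$ are majorized by $\zeta$ times the bundles

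$$[j_\sigma,\sigma]-[1,s]\qquad\text{and}\qquad[1,s+\delta]-[j_\sigma,\sigma],$$

respectively. The one on the side of the covering link has cost $\delta$, and becomes a trade when $\omega$ from (5.3) is added to it. The other has cost 0 and is a trade already.

Between consecutive marked nodes there are at most two covering links and three further stretches, each meeting at most $2M$ fine cells. The same holds at the two ends of the chain. Hence the first node, the points $\hat u$ with the labels of the marked nodes, and the last node form a chain of bounded class.

The first coordinate takes boundedly many values on this chain. Color its nodes by these values, and apply Lemmas 5.5 and 5.6. Its ends form a link of bounded class. A conformal certificate for this link involves no new coordinate. ∎

In the next proof, components are grouped by order of magnitude, much as in the "tiers" of reaction network theory [And11].

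**Lemma 5.9.** *For each $\chi>0$, chains over $E$ with $|x^k|_\infty\le\chi|\Pi x^k|$ for all $k$ collapse.*

**Proof.** Put $\rho_k=|x^k|_\infty$. Fix $K$, $\alpha\in(0,1]$ and a set $S$ containing 1. We first show that the ends of such a $K$-chain form a link of bounded class if, for a sufficiently small $\epsilon>0$ and all $k$,

$$x_1^k=\rho_k>0,\qquad x_j^k\ge\alpha\rho_k\ \ (j\in S),\qquad|x_j^k|\le\epsilon\rho_k\ \ (j\notin S).\tag{5.4}$$

Put $\Lambda=2/\alpha$. Starting from the first node, repeatedly pass to the first later node at which $\rho_k$ has risen or fallen by a factor of at least $\Lambda$. The stretches skipped, and the final stretch, collapse by Lemma 5.8 after the system is rescaled. We may therefore assume that $\rho_k$ changes by such a factor at every link, and that $N\ge2$.

If $\rho_k\ge\Lambda\rho_{k-1}$, all coordinates in $S$ increase. A conformal trade of this link then satisfies

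$$0\ge\langle\pi\beta,x^{k-1}\rangle\ge\rho_{k-1}\bigl((\pi\beta)_1-\epsilon|\pi\beta|_1\bigr).$$

For small $\epsilon$ this forces $(\pi\beta)_1=0$. Thus every increase of $u_1$ is at most $C$ times the error of its link. By Lemma 5.6, any nodes $a<b$ form a link of bounded class with error

$$\tau_b-\tau_a+\max\{u_1^a-u_1^b,0\}.\tag{5.5}$$

Let $b$ minimize $u_1^k$, and hence $\rho_k$. By (5.5) it remains to treat the nodes $0{:}b$, and we may assume that $b\ge2$. Some $a\in\{0,1\}$ has $\rho_a\ge\Lambda\rho_b$, so all coordinates in $S$ decrease from $a$ to $b$. Put $D=u_1^a-u_1^b$. Take a conformal certificate with error (5.5), and move the trades involving coordinate 1 to the remainder. Its displacement satisfies

$$|r|_1\le C(\tau+D),\qquad\langle r,x^b\rangle/\rho_b\le-D+\epsilon C(\tau+D).$$

Again $C$ does not depend on $\epsilon$, and Lemma 5.3 proves our claim. The argument is the same for any other largest component and any fixed signs of the components in $S$.

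In general, the nodes with $x^k=0$ receive a color of their own. Any two of them form a link by (5.2). Put $\epsilon_0=1$. Given $\epsilon_1,\dots,\epsilon_n>0$, color each remaining node by the least $i\ge1$ such that the $(i+1)$st largest of the $|x_j^k|$ is at most $\epsilon_i\rho_k$, the $(n+1)$st being 0.

Subdivide color $i$ according to the set of the $i$ largest components, their signs, and the index of the largest. There are at most $n3^n$ subcolors. Each satisfies a version of (5.4) with $\alpha=\epsilon_{i-1}$ and $\epsilon=\epsilon_i$. By Lemma 5.5, once a class and $\epsilon_{i-1}$ are given, we can choose $\epsilon_i\le1$ so that the ends of chains of color $i$ and of that class form links of bounded class.

Now apply Lemma 5.5 to the colors $0{:}n$, in this order. The class needed for color $i$ is determined before $\epsilon_i$ is chosen, so the choices can be made successively. ∎

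**Lemma 5.10.** *In each dimension, all chains collapse.*

**Proof.** We complete the induction step for chains over $E$. Put $\sigma_k=|\Pi x^k|$ and $I_j^k=[x_j^k-\chi\sigma_k,\,x_j^k+\chi\sigma_k]$. For a suitable $\chi=\chi(E)$ and all $a<b$,

$$I_j^a\cap I_j^b=\emptyset\quad\Longrightarrow\quad|u_j^b-u_j^a|\le\chi(\tau_b-\tau_a).\tag{5.6}$$

Indeed, let $d=u^b-u^a$. By Hoffman's error bound [Hof52], $d$ is within $C(\tau_b-\tau_a)$ of a vector of $E$ that conforms to $d$. If $|d_j|$ exceeds this distance, some elementary vector $g$ of $E$ conforms to $d$ and has $g_j\ne0$. By monotonicity,

$$|g_j|\,|x_j^b-x_j^a|\le\langle g,x^b-x^a\rangle\le|g|(\sigma_a+\sigma_b),$$

which gives (5.6).

Call a stretch *coherent* if, for each $j$, its intervals $I_j^k$ meet pairwise. In a coherent stretch let $a$ minimize $\sigma_k$, and put $\xi=x^a-\Pi x^a\in E^\perp$. Then $|x^k-\xi|_\infty\le(2\chi+1)\sigma_k$. Subtracting $\xi_j$ from the prices in each coordinate $j$ preserves the cost of a trade with displacement in $E$. By Lemma 5.2 we may pass to the system $x-\xi$, apply Lemma 5.9, and pass back. Thus coherent stretches collapse.

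Put $k_0=0$, and let $k_i$ be the first index for which the stretch $k_{i-1}{:}k_i$ is not coherent. The nodes $k_i$, together with the last node, form a chain of bounded class. Each $k_i$ with $i\ge1$ has a *partner* $a_i\in[k_{i-1},k_i)$ and a color $j$ such that $I_j^{a_i}\cap I_j^{k_i}=\emptyset$. In particular, $x_j$ is nonconstant.

Given two pairs of disjoint intervals, some member of the first pair is disjoint from some member of the second. So if $k_i<k_l$ have the same color $j$, three applications of (5.6) give

$$|u_j^{k_l}-u_j^{k_i}|\le3\chi(\tau_{k_l}-\tau_{a_i}).$$

In a subsequence of color $j$, the partner of a node does not precede the previous node. Hence the variation of $u_j$ after the first link is at most $6\chi$ times the total error. Such subsequences collapse by Lemma 5.6, and Lemma 5.5 completes the induction. Every chain is over $\mathbb R^n$. ∎

**Theorem 5.11.** *For every real matrix $A$ there is a constant $C(A)$ with the following property. For all closed proper convex $f_j$, all $b$, both choices of $P$, and every run of Algorithm 2.1:*

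(a) $\sum_{l<k}|p^{l+1}-p^l|\le C(A)\,|p^k-p^1|$ *for all $k$;*

(b) $\sum_{l\ge1}|p^{l+1}-p^l|\le C(A)\,|p^1-p^*|$ *for every dual solution $p^*$.*

*In particular, $\gamma(A)\le1+C(A)<\infty$.*

**Proof.** Let $\mathbb F$ contain the entries of $A$. Put $u=(-A^Tp,p)$, which ranges over a subspace $L$. The function that equals $-q$ on $P$ and $+\infty$ elsewhere has the form $\Phi(u)$ with $\Phi$ separable. A finite part of the run is a descent path $u^0,\dots,u^N$ with the directions $\pm(-A^Te^i,e^i)$. Its duration is the length to be estimated.

Suppose that $\Phi(v)\le\Phi(v-tw)<\infty$ for all small $t>0$. For $w_j\ne0$, let $s_j$ be the derivative of $\phi_j$ at $v_j$ from the side of $v_j-tw_j$. Each $w_js_j$ exceeds $-\infty$ and their sum is nonpositive. So the $s_j$ are finite, and

$$\beta(v,w)=\sum_{j:\,w_j\ne0}w_j[j,s_j]$$

is a trade. Its cost is negative if $v$ is the midpoint of a descent step along $w$.

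Halve every step. To a half step $tw$ ending at $v$ assign the bundle $t\beta(v,w)$. For (b), also write $u^*-u^N=\sum_it_ig^i$ with $t_i>0$ and conforming elementary vectors of $L$ from a fixed finite set over $\mathbb F$. Assign $\sum_it_i\beta(u^*,g^i)$ to the pair $(u^N,u^*)$.

Let $R$ exceed the moduli of all prices used. Let $x_j$ be the right derivative of $\phi_j$ truncated to $[-R,R]$, extended by $-R$ and $R$ to the left and right of the domain. By convexity the assigned bundles are certificates, so we have a chain of bounded class with zero error.

Add a coordinate $\ast$ with a constant component $\eta>0$, which increases at unit rate during the first half of each step. Add $[\ast,\eta]$ to the corresponding trades. For small $\eta$ they remain trades.

By Lemmas 5.10 and 5.2, the ends of the chain have a conformal certificate $\sum_it_i\beta_i$ of bounded class with no remainder. A conformal trade that involves $\ast$ must involve another coordinate, because $\eta>0$. Hence $(\pi\beta_i)_\ast\le C\sum_{j\ne\ast}|(\pi\beta_i)_j|$. Multiply by $t_i$ and add. By conformality, half the duration is at most $C|u^N-u^0|_1$ in case (a), and at most $C|u^*-u^0|_1$ in case (b). ∎

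## 6 Additional remarks

The preceding results have a discrete counterpart. For a finite set $W\subset\mathbb Z^n$, an *improving sequence* consists of points $u^0,\dots,u^N\in\mathbb Z^n$ with $u^{k+1}-u^k\in W$ and $\Phi(u^{k+1})<\Phi(u^k)$. Its steps may overshoot the minimizers on their lines.

**Theorem 6.1.** *For each finite $W\subset\mathbb Z^n$ there is $C(W)$ such that $N\le C(W)\,|u^N-u^0|_\infty$ for every real-valued separable convex $\Phi$ and every improving sequence. For each $\ell$ there is $W\subset\{0,\pm1\}^n$, with $n+|W|=O(\ell)$, for which every such constant is at least $\operatorname{tow}(\ell)$.*

**Proof.** Replace each $\phi_j$ by its linear interpolant at the integers, and let $x_j$ be its right derivative. A step is certified by the bundle having one term $\pm[j,s]$ for each unit interval that it crosses, where $s$ is the slope on that interval. The cost of this bundle is $\Phi(u^{k+1})-\Phi(u^k)<0$. Add a coordinate $\ast$ that counts the steps, and conclude as in Theorem 5.11. For the lower bound, dilate the example of Lemma 3.5 by $1/\delta$ and use $M_\ell/2\ge\operatorname{tow}(\ell)$. ∎

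By Theorem 5.11(b), the multipliers converge whenever a dual solution exists. Under the assumptions of [Kiw97, Thm 3.12], every limit point of the multipliers solves the dual problem, so the limit is a solution. In particular, the runs of Theorem 4.3 converge to $p^*$ after their excursions.

The costs in Theorem 4.3 have enormously many pieces and enormous condition numbers. The theorem therefore limits what can be proved uniformly in the cost. It does not exclude better bounds for a particular cost such as the entropy, or for adaptive rules, such as the Gauss–Southwell rule, that meet no deadlines fixed in advance. Also, §5 gives no tower-type upper bound, so the exact growth of $\gamma(A)$ remains open.

## A Appendix

**Proof of Lemma 5.2.** Let $\mu$ be the given certificate. Let $S_j$ consist of its prices in coordinate $j$, together with $x_j(u_j)$ and $x_j(v_j)$. Let $r_j:\mathbb R\to S_j$ round upward if $v_j>u_j$ and downward otherwise, with truncation at the ends of $S_j$. Put $\tilde h_j=h_j\circ r_j$. The formula $\bar\mu(h)=\Delta_{\tilde h}(u,v)$ defines a conformal bundle with prices in the sets $S_j$, and

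$$\Delta_h(u,v)\le\bar\mu(h)\le\mu(\tilde h)=\mu(h)\qquad\text{for all }h.$$

By summation by parts, $\bar\mu-\mu$ is a nonnegative combination of the trades $[j,s]-[j,s']$, where $s<s'$ are consecutive in $S_j$.

Introduce a nonnegative variable for each of these trades and for each $\beta_i$. Introduce also nonnegative *error variables* for the bundles $\pm[j,s]$, $s\in S_j$, and for the vectors $\pm e^j$. Consider the cone of all values of these variables such that:

- the resulting bundle, with like terms collected, is conformal;
- its displacement plus the resulting vector lies in $E$.

This cone is polyhedral and defined over $\mathbb F$. It depends on the weights, on the order of the prices and on the signs of $v-u$, but not on the values of the prices. So for given $n$, $K$ and $E$ it is one of finitely many cones. Fix finitely many generators over $\mathbb F$ for each of them.

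The bundle $\bar\mu$ comes from a point of the cone whose error variables have sum at most $(K+1)\tau$. Express this point as a nonnegative combination of the generators. A generator whose error variables vanish yields a conformal trade of bounded class with displacement in $E$. The coefficients of the other generators have sum at most $C\tau$. Together these yield a conformal remainder with boundedly many terms and mass at most $C\tau$. ∎

**Proof of Lemma 5.3.** By conformality we may replace the remainder by $\sum_jr_j[j,x_j(v_j)]$. If $D\le2C^2\tau$, its mass is at most $C(1+2C^2)\tau$ and we are done.

Otherwise $|r|_1\le2CD$ and $\langle r,y\rangle\le-D/(2C)$, where $y=x(v)/\rho$. The vector $r'=4nC^2r/|r|_1$ then satisfies $\langle r',y\rangle\le-n$. It is a convex combination of the $2^n$ vertices $g$ of a unit lattice cube containing it. Each $g$ is a bounded integer vector, and $\langle g,y\rangle\le0$ because $|y|_\infty\le1$. Hence the remainder is a nonnegative combination of the trades $\sum_jg_j[j,x_j(v_j)]$. ∎
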